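# A Short Proof of the Planning Loss Bound for Shallow Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans in an estimated model with a reduced discount factor loses value both from the short horizon and from the model error. Lefebvre and Durand (2025) bound this loss using structural parameters of the Markov Decision Process. This work proves their bound with one chain of entrywise matrix inequalities, without separating bias from variance. The proof is self-contained, keeps every constant, and passes through a sharper bound.

## Introduction

Reinforcement Learning (RL) agents are often trained with a smaller discount factor than the one used to evaluate them. When the model is estimated from limited data, such shallow planning can improve the resulting policy (Jiang et al. 2015). Its cost in an exact model is controlled by how much values vary between states and how much transitions vary between actions (Jiang, Singh, and Tewari 2016). Lefebvre and Durand (2025, Thm. 1) combine these two viewpoints into a bound on the *planning loss*, which is the theorem considered here.

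Their proof splits the loss into a bias and a variance. Each part is expanded as a series and estimated term by term, using three results of Jiang, Singh, and Tewari (2016): a decomposition of state values, an inequality between expectations, and a bound on the distance between $k$-step state distributions. The variance needs a further split and Hölder's inequality. We are not aware of another proof in the literature.

**Contributions** We compare the learned policy directly with the optimal one. Changing the discount factor amounts to applying a power series with nonnegative coefficients to the transition matrix. Such a series preserves entrywise order, so one transition matrix can be replaced by the minimum of the two. This removes the bias-variance split, the $k$-step distance bounds and the inequality between expectations. The whole proof is in Appendices B and C, and it starts from the Bellman equation. We also explain why the second theorem of Lefebvre and Durand (2025), on partial observability, needs additional assumptions.

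## Fully Observable Setting

Consider a Markov Decision Process (MDP) $M=(\mathcal S,\mathcal A,P,R)$ with finitely many states and actions, and rewards in $[0,R_{\max}]$. A policy $\pi:\mathcal S\to\mathcal A$ has transition matrix $P_\pi(s,s')=P(s'|s,\pi(s))$ and reward vector $r_\pi(s)=R(s,\pi(s))$. For a discount factor $\lambda\in[0,1)$, its vector of state values $V^\pi_\lambda$ solves the Bellman equation

$$
(I-\lambda P_\pi)V^\pi_\lambda=r_\pi. \tag{1}
$$

All values are evaluated in the true MDP $M$. An optimal policy $\pi_\lambda$ maximizes $V^\pi_\lambda$ at every state. Ties may be broken arbitrarily. Appendix A matches these symbols with those of Lefebvre and Durand (2025).

**Blackwell Discount Factor** Beyond some threshold $\gamma_{Bw}<1$, the optimal policies of a finite MDP stop changing (Grand-Clément and Petrik 2023). We write $\beta=\gamma_{Bw}$ and plan with a shallow discount factor $\gamma<\beta$. The proofs only use $0\le\gamma<\beta<1$, so they also cover any other evaluation discount factor.

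**Planning Loss** Let $\hat\pi$ be optimal for discount factor $\gamma$ in an approximate model $\widehat M$. The planning loss is

$$
L=\big\|V^{\pi_\beta}_\beta-V^{\hat\pi}_\beta\big\|_\infty .
$$

Write $v=V^{\pi_\gamma}_\gamma$ for the optimal shallow value. The bound involves the following parameters.

**Definition 1** (Value-function variation; Jiang, Singh, and Tewari 2016).

$$
\kappa=\max_s v(s)-\min_s v(s).
$$

**Definition 2** (Variance due to model approximation; Lefebvre and Durand 2025).

$$
\hat\epsilon=\big\|v-V^{\hat\pi}_\gamma\big\|_\infty .
$$

**Definition 3** (Action variations; Lefebvre and Durand 2025). *For policies $\mu$ and $\nu$, let*

$$
d(\mu,\nu)=\tfrac12\max_{s}\big\|P(\cdot|s,\mu(s))-P(\cdot|s,\nu(s))\big\|_1\in[0,1].
$$

*The horizon-sensitive action variation is $\delta=2d(\pi_\gamma,\pi_\beta)$. The empirical action variation is $\hat\delta=2d(\pi_\gamma,\hat\pi)$.*

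The original definitions maximize only over states where the two policies disagree. The other states contribute $0$, so the definitions coincide, with an empty maximum read as $0$.

### Comparing Two Policies

The action variations enter the bounds through the function

$$
F(t)=\frac{\beta-\gamma}{1-\beta}\cdot\frac{t}{1-\beta(1-t)},\qquad t\ge0 .
$$

The following is the only estimate we need (see Appendix B).

**Lemma 1** (Policy comparison). *For all policies $\mu,\nu$ and every state $s$,*

$$
V^\mu_\beta(s)-V^\nu_\beta(s)\le \kappa\,F\big(d(\mu,\nu)\big)+\frac{1-\gamma}{1-\beta}\,\big\|v-V^\nu_\gamma\big\|_\infty .
$$

Neither policy has to be optimal. The shallow optimum only supplies the reference vector $v$, so there is no need to route the comparison through $\pi_\gamma$. A two-state MDP attains equality for every value of the parameters (see Appendix D).

### Recovering the Bound on the Planning Loss

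One application of Lem. 1 gives the main result (see Appendix C).

**Theorem 1** (Planning loss). *For every MDP $M$, approximate model $\widehat M$ and discount factor $0\le\gamma<\beta$,*

$$
L\le \kappa\,F\big(d(\pi_\beta,\hat\pi)\big)+\hat\epsilon\,\frac{1-\gamma}{1-\beta}. \tag{2}
$$

*Consequently,*

$$
L\le \kappa\,\frac{\beta-\gamma}{1-\beta}\left(\frac{\delta/2}{1-\beta(1-\delta/2)}+\frac{\hat\delta/2}{1-\beta(1-\hat\delta/2)}\right)+\hat\epsilon\,\frac{1-\gamma}{1-\beta}. \tag{3}
$$

Eq. 3 is exactly Thm. 1 of Lefebvre and Durand (2025). Eq. 2 is strictly tighter whenever $\kappa$, $\delta$ and $\hat\delta$ are all positive. For instance, when $\delta=\hat\delta=2$, its term in $\kappa$ is at most half of the corresponding term in Eq. 3.

Their separate bias and variance bounds are not needed, but both follow from Lem. 1. The pair $(\mu,\nu)=(\pi_\beta,\pi_\gamma)$ gives the bias bound (their Eq. 4). The pairs $(\pi_\gamma,\hat\pi)$ and $(\hat\pi,\pi_\gamma)$ give the two signs of the variance bound (their Lem. 1).

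## Structural Parameters Under Partial Observability

In a Partially Observable MDP (POMDP), the agent acts on a compression $\phi(H)$ of its history of observations, actions and rewards. Whenever the compressed histories form a finite MDP, Thm. 1 applies to that MDP with its own parameters.

Lefebvre and Durand (2025, Thm. 2) also compare the parameters on compressed histories (superscript $\phi$) with those on hidden states (superscript $\mathcal S$). For a compression that determines the belief state, they state that

$$
\delta^\phi\le\delta^{\mathcal S}
\qquad\text{and}\qquad
\kappa^\phi\le\rho\,(\kappa^{\mathcal S}+\Delta). \tag{4}
$$

Here $\delta^\phi$ and $\delta^{\mathcal S}$ are the largest $L_1$ distances between the transitions of two actions from a common state. The factor $\rho\le1$ is half the largest $L_1$ distance between beliefs. The number $\Delta$ bounds the value lost on hidden states by the randomized policy $\pi_\phi$, which at state $s$ averages the optimal compressed policy over histories leading to $s$. We take this average under the law of the history at any fixed time, given that the state is $s$.

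**Proposition 1** (Counterexample). *There is a POMDP with two states and three reachable beliefs for which both inequalities in Eq. 4 fail, with $\phi$ equal to the belief state.*

See Appendix E for the construction. It has no bearing on Thm. 1. The first inequality does hold for the state abstractions in their experiments. There, transitions are averaged with action-independent weights and multiplied by a fixed stochastic matrix, and neither operation increases $L_1$ distances.

## Related Work

**Planning Loss** The statement of Eq. 3 and the parameters $\delta,\hat\delta,\hat\epsilon$ are due to Lefebvre and Durand (2025). The parameter $\kappa$ and the form of $F$ come from the bias bound of Jiang, Singh, and Tewari (2016). The present contribution is the shorter argument, together with the direct bound in Eq. 2.

**Changing the Discount Factor** The identity between the values of one policy at two discount factors (Eq. 6 below) is known. Jiang, Singh, and Tewari (2016) use it as a series, and Tang et al. (2021, Sec. 4.1) give it in matrix form. We derive it in one line from Eq. 1.

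**Overlap of Transitions** Measuring total variation by the minimum of two distributions is classical in coupling theory. Abate, Redig, and Tkachev (2014) and Jiang, Singh, and Tewari (2016) use it to control multi-step distributions. The closest argument to ours is the tight simulation lemma of Lobel and Parr (2024). They bound the overlap of the $k$-step distributions by a recursion, subtract this overlap, and discard a nonpositive term. We use the same subtraction, but take the minimum only once, on the one-step matrices, and monotonicity replaces the recursion. Common substochastic lower bounds also appear in the perturbation theory of stationary distributions (Thiede, Van Koten, and Weare 2015).

## Conclusion

The planning loss bound of Lefebvre and Durand (2025) follows from a single comparison between two policies (Lem. 1), which only uses the order properties of nonnegative matrices. The same comparison sharpens the bound (Eq. 2) and recovers its bias and variance components.

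**Limitations and Future Work** Like Eq. 3, the sharper bound depends on the true MDP, so it does not directly prescribe a discount factor from data. Our tightness example concerns Lem. 1 at a given evaluation discount factor, and does not require $\beta$ to be the Blackwell threshold. It would also be useful to characterize the compressions for which Eq. 4 holds.

## Appendix A: Notation

| Symbol | Description | In Lefebvre and Durand (2025) |
|---|---|---|
| $\beta$ | Evaluation discount factor | $\gamma_{Bw}$ |
| $V^\pi_\lambda$ | State values in $M$ | $V^\pi_{M,\lambda}$ |
| $\pi_\lambda$ | Optimal policy in $M$ | $\pi^*_{M,\lambda}$ |
| $\hat\pi$ | Shallow optimal policy in $\widehat M$ | $\pi^*_{\widehat M,\gamma}$ |
| $\kappa$ | Value-function variation | $\kappa_{M,\gamma}$ |
| $\delta,\ \hat\delta$ | Action variations | $\delta_{M,\gamma},\ \hat\delta_{M,\gamma}$ |
| $\hat\epsilon$ | Variance due to model approximation | $\hat\epsilon$ |
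| $\Delta$ | Bound on the loss of $\pi_\phi$ | $\Delta^\phi_\epsilon$ |

Inequalities between vectors or matrices are entrywise, and $\mathbf 1$ is the all-ones vector.

## Appendix B: Proof of Lemma 1

Consider the power series

$$
g(z)=\frac{1-\gamma z}{1-\beta z}=1+(\beta-\gamma)\sum_{k\ge1}\beta^{k-1}z^k .
$$

Its coefficients are nonnegative, and for $t\in[0,1]$,

$$
g(1)=\frac{1-\gamma}{1-\beta},\qquad g(1)-g(1-t)=F(t). \tag{5}
$$

At a nonnegative matrix $X$ with row sums at most $1$, the series converges to $g(X)=(I-\beta X)^{-1}(I-\gamma X)$. By Eq. 1, both $(I-\beta P_\pi)V^\pi_\beta$ and $(I-\gamma P_\pi)V^\pi_\gamma$ equal $r_\pi$, so

$$
V^\pi_\beta=g(P_\pi)\,V^\pi_\gamma . \tag{6}
$$

Let $A=P_\mu$, $B=P_\nu$ and $t=d(\mu,\nu)$, and let $C$ be the entrywise minimum of $A$ and $B$. Summing $\min(x,y)=\frac12(x+y-|x-y|)$ along each row gives $C\mathbf 1\ge(1-t)\mathbf 1$. Multiplication by a nonnegative matrix preserves inequalities, so $C^k\le A^k$, $C^k\le B^k$ and $C^k\mathbf 1\ge(1-t)^k\mathbf 1$. Since $A\mathbf 1=B\mathbf 1=\mathbf 1$, summing with the coefficients of $g$ yields

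$$
\begin{gathered}
0\le g(C)\le g(A),\qquad g(C)\le g(B),\\
g(A)\mathbf 1=g(B)\mathbf 1=g(1)\mathbf 1,\qquad g(C)\mathbf 1\ge g(1-t)\mathbf 1 .
\end{gathered} \tag{7}
$$

Put $\epsilon=\|v-V^\nu_\gamma\|_\infty$, so that $V^\nu_\gamma\ge v-\epsilon\mathbf 1$. Optimality of $v$ gives $V^\mu_\gamma\le v$. Put $u=v-(\min_s v(s))\mathbf 1$, so that $0\le u\le\kappa\mathbf 1$. Then

$$
\begin{aligned}
V^\mu_\beta-V^\nu_\beta
&\le g(A)\,v-g(B)\,(v-\epsilon\mathbf 1)
&&\text{by Eq. 6 and } g(A),g(B)\ge0\\
&=\big(g(A)-g(B)\big)u+\epsilon\, g(1)\mathbf 1
&&\text{as } g(A)\mathbf 1=g(B)\mathbf 1=g(1)\mathbf 1\\
&\le\big(g(A)-g(C)\big)u+\epsilon\, g(1)\mathbf 1
&&\text{as } g(B)\ge g(C),\ u\ge0\\
&\le\kappa\big(g(A)-g(C)\big)\mathbf 1+\epsilon\, g(1)\mathbf 1
&&\text{as } g(A)\ge g(C),\ u\le\kappa\mathbf 1\\
&\le\kappa\big(g(1)-g(1-t)\big)\mathbf 1+\epsilon\, g(1)\mathbf 1
&&\text{by Eq. 7.}
\end{aligned}
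$$

By Eq. 5, this is the claim. $\square$

## Appendix C: Proof of Theorem 1

The vector $V^{\pi_\beta}_\beta-V^{\hat\pi}_\beta$ is nonnegative because $\pi_\beta$ is optimal. Hence Lem. 1 with $(\mu,\nu)=(\pi_\beta,\hat\pi)$ gives Eq. 2.

Let $x=\delta/2$ and $y=\hat\delta/2$. The triangle inequality gives $d(\pi_\beta,\hat\pi)\le x+y$. On $(0,\infty)$, the function $F(t)$ is increasing and $F(t)/t$ is strictly decreasing. Together with $F(0)=0$, this gives

$$
F\big(d(\pi_\beta,\hat\pi)\big)\le F(x+y)\le F(x)+F(y),
$$

where the last inequality is strict if $x,y>0$. Substituting into Eq. 2 gives Eq. 3. $\square$

## Appendix D: Tightness of Lemma 1

Fix $\kappa,\epsilon\ge0$ and $t\in[0,1]$, and take $\mathcal S=\{0,1\}$ with two actions. The action *stay* leaves the state unchanged. The action *leak* moves from $1$ to $0$ with probability $t$, and otherwise leaves the state unchanged. The rewards are

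$$
R(s,\text{stay})=(1-\gamma)(\epsilon+\kappa s),\qquad R(s,\text{leak})=\big(1-\gamma(1-t)\big)\kappa s .
$$

Let $\mu$ always stay and $\nu$ always leak, so that $d(\mu,\nu)=t$. Then $V^\mu_\gamma(s)=\epsilon+\kappa s$ and $V^\nu_\gamma(s)=\kappa s$. Leaking once and then following $\mu$ is worth $\gamma\epsilon+\kappa s\le V^\mu_\gamma(s)$, so $\mu$ is optimal for $\gamma$. Thus $v=V^\mu_\gamma$ has variation $\kappa$, and $\|v-V^\nu_\gamma\|_\infty=\epsilon$. Finally,

$$
V^\mu_\beta(1)-V^\nu_\beta(1)=g(1)(\epsilon+\kappa)-g(1-t)\kappa=\kappa F(t)+\frac{1-\gamma}{1-\beta}\,\epsilon . \qquad\square
$$

## Appendix E: Proof of Proposition 1

Take $\gamma=1/2$ and two hidden states $1,2$ with prior $b_0=(3/5,2/5)$. The state never changes. The actions are *guess 1*, *guess 2* and *wait*. A correct guess pays $1$, and everything else pays $0$. Each observation independently reveals the state with probability $9/10$ and is blank otherwise. No action affects the state, and both states have optimal value $2$, so $\delta^{\mathcal S}=\kappa^{\mathcal S}=0$.

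Histories include rewards, so any guess reveals the state. The reachable beliefs are therefore $b_0$ and the two point masses. From $b_0$, a guess leaves $b_0$ with certainty, whereas waiting remains there with probability $1/10$. Hence $\delta^\phi>0=\delta^{\mathcal S}$, and the first inequality fails.

Each point mass has optimal value $2$. At $b_0$, guessing $1$ is worth $8/5$, guessing $2$ is worth $7/5$, and waiting is worth at most $1$. The optimal policy is thus unique, and $\kappa^\phi=2/5$.

This policy can only miss a reward at belief $b_0$, which requires the first observation to be blank. Given either hidden state, that event has probability $1/10$, whichever policy generates the histories. So $\pi_\phi$ guesses correctly with probability at least $9/10$ in both states, and we may take $\Delta=\frac{1/10}{1-\gamma}=\frac15$. Then

$$
\rho\,(\kappa^{\mathcal S}+\Delta)\le\tfrac15<\tfrac25=\kappa^\phi ,
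$$

and the second inequality fails. $\square$
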